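# Simultaneously Efficient Shrinkage in Parametric Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

The maximum likelihood estimator can be reported once and then used for any smooth parameter of interest. The shrinkage estimator of Hansen (2016) attains a stronger, local minimax bound, but it has to be recomputed for each parameter of interest and each loss. We ask how many users a single shrinkage estimator can serve efficiently.

Suppose that $N$ users share a regular parametric model and a restriction. Each has a known smooth parameter of interest and a known locally quadratic loss, with effective dimension at least $d$. We show that one estimator brings the normalized asymptotic risk of every user within $C\log(2N)/d$ of Hansen's bound, where $C$ is an absolute constant. No relation among the losses is assumed. For the worst family of losses, the exact order of the regret is $\min\{1,\log(2N)/d\}$. Thus, taking limits first in the sample size and then in $d$, simultaneous efficiency is attainable for all families if and only if $\log N=o(d)$.

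The estimator of optimal order comes from a minimax argument. In the Gaussian limit experiment we also give an explicit estimator, which has a slower rate but reaches the same threshold.

## 1 Introduction

Much of the convenience of the maximum likelihood estimator (MLE) comes from the fact that its author need not know how it will be used. One reader wants marginal effects, another wants the coefficients for a subgroup, and a third wants predictions for a new population. Each plugs in the same estimate, and each attains the classical asymptotic minimax bound.

Hansen (2016) showed that a stronger standard is available. When the parameter is near a restriction of high dimension, the MLE misses a local minimax bound of the type due to Pinsker (1980). A Stein-type average of the restricted and unrestricted estimators attains it. However, the averaging weight depends on the parameter of interest and on the loss. The three readers now need three estimates, which in general are not the images of any one parameter value. An estimate that is efficient for one of them can be much worse than the MLE for another.

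In this paper we ask whether this loss of the plug-in property is unavoidable, and find that it is largely avoidable. For any $N$ users with a common restriction, smooth parameters of interest and locally quadratic losses of effective dimension at least $d$, one estimator misses each user's normalized bound by at most $C\log(2N)/d$. The constant does not depend on the number of parameters or on the weight matrices, which may be singular and need not commute. We also construct families for which the regret is at least a constant times $\min\{1,\log(2N)/d\}$. The number of users who can always be served efficiently is therefore any subexponential function of $d$, and no more.

The main work is to obtain $\log N/d$ rather than its square root. The square root arises when part of the data is set aside to reconcile the users. We recover the information in that part by passing the data through two Gaussian channels and combining the outputs by a Cauchy integral.

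The results have four limitations. The list of users is finite and known in advance. The limits in sample size and dimension are sequential, as in Hansen's theory. The estimator of optimal order is not in closed form, and we do not evaluate its constant. Finally, the common estimator need not dominate the MLE exactly. Section 6 shows that this last limitation cannot be removed in general.

The conflict between total and componentwise risk was studied by Efron and Morris (1972). Brown (1975) and Shinozaki (1980) asked when one estimator improves on the MLE under a class of quadratic losses. That question concerns the sign of the improvement, while ours concerns attaining its largest possible size. Bickel and Ritov (2003) studied a plug-in property for nonparametric estimators.

The closest result we know is that of Matsuda (2022). For a normal mean matrix, he showed that the Efron–Morris estimator satisfies an oracle inequality under all losses whose weight matrix has the Kronecker form $\mathbf I\otimes\mathbf W$. He deduced Pinsker-type efficiency under these losses simultaneously. His family is infinite and his oracle is matrix-valued, but the argument depends on the Kronecker structure. Our families are finite and otherwise arbitrary.

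A remainder of order $\log N$ is familiar from the aggregation of $N$ linear estimators (Leung and Barron, 2006; Dalalyan and Salmon, 2012; Bellec, 2018). There the loss is fixed and it suffices to match the best candidate. Here all $N$ candidates must be matched, each under its own loss.

This requirement also appears in multi-group learning (Rothblum and Yona, 2021; Tosh and Hsu, 2022; Zhang, Hsu and Balakrishnan, 2026; Okoroafor, 2026). That literature treats i.i.d. prediction, with losses restricted to subsets of the inputs and a fixed class of comparators. Subsets correspond to commuting weight matrices, and our comparators depend on the data. Our explicit estimator is a matrix-weighted version of the sleeping experts method (Freund et al., 1997; Blum and Lykouris, 2020) used by Tosh and Hsu.

Section 2 describes the model. Section 3 gives the explicit estimator. Section 4 states the risk bound of optimal order and transfers it to parametric models. Section 5 gives the lower bound, and Section 6 discusses dominance. The proofs are in the appendix.

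## 2 Model

### 2.1 Users

We observe $n$ i.i.d. draws from $f(x,\theta_n)$, where $\theta_n=\theta_0+n^{-1/2}h\in\mathbb R^m$. The centering value satisfies $p$ restrictions $r(\theta_0)=0$. User $j=1,\dots,N$ wants to estimate $g_j(\theta_n)$ under the loss $\ell_j$. Let $\mathbf R=\partial r(\theta_0)'/\partial\theta$ and $\mathbf G_j=\partial g_j(\theta_0)'/\partial\theta$.

**Assumption 1**

1. *The MLE $\widehat\theta$ and a variance estimator $\widehat{\mathbf V}$, computed from any fixed block of $k_n\to\infty$ observations, satisfy $\sqrt{k_n}(\widehat\theta-\theta_n)\to_d\mathrm N(0,\mathbf V)$ and $\widehat{\mathbf V}\to_p\mathbf V>0$.*
2. *The functions $r$ and $g_j$ are continuously differentiable near $\theta_0$, and $\operatorname{rank}\mathbf R=p$.*
3. *Each $\ell_j$ is nonnegative, vanishes on the diagonal, and is twice continuously differentiable near $(g_j(\theta_0),g_j(\theta_0))$.*

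Let $\mathbf W_j$ be half the Hessian of $\ell_j$ in its second argument at that point. If user $j$ plugs in an estimator $\theta_n^*$, the asymptotic risk relative to the MLE is

$$\bar\rho_j(h,\theta^*)=\frac{\lim_{\zeta\to\infty}\limsup_{n\to\infty}\mathbb E\min\left[n\ell_j(g_j(\theta_n),g_j(\theta_n^*)),\zeta\right]}{\operatorname{tr}(\mathbf W_j\mathbf G_j'\mathbf V\mathbf G_j)}.$$

### 2.2 Limit Experiment

Set $\mathbf Q=\mathbf V\mathbf R(\mathbf R'\mathbf V\mathbf R)^{-1/2}$ and $\mathbf D_j=\mathbf Q'\mathbf G_j\mathbf W_j\mathbf G_j'\mathbf Q$. We assume $\mathbf D_j\neq0$, so that the restriction matters to each user, and define

$$\mathbf A_j=\frac{\mathbf D_j}{\|\mathbf D_j\|},\qquad d_j=\operatorname{tr}\mathbf A_j,\qquad a_j=\frac{\operatorname{tr}\mathbf D_j}{\operatorname{tr}(\mathbf W_j\mathbf G_j'\mathbf V\mathbf G_j)}\le1,\qquad |x|_j^2=x'\mathbf A_jx.$$

Here $\|\cdot\|$ is the largest eigenvalue, and $d_j$ is Hansen's effective dimension.

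With hats denoting plug-in estimates, we consider estimators of the form

$$\theta_n^*=\widehat\theta+n^{-1/2}\widehat{\mathbf Q}\,(T(X_n)-X_n),\qquad X_n=\sqrt n(\widehat{\mathbf R}'\widehat{\mathbf V}\widehat{\mathbf R})^{-1/2}r(\widehat\theta),\tag{1}$$

for a function $T:\mathbb R^p\to\mathbb R^p$. The choice $T(x)=x$ gives the MLE, and $T=0$ gives the restricted projection estimator.

Let $S\sim\mathrm N(0,\mathbf V)$ be the limit of $\sqrt n(\widehat\theta-\theta_n)$, and let $\mu=(\mathbf R'\mathbf V\mathbf R)^{-1/2}\mathbf R'h$. Then $X_n$ converges in distribution to

$$X=\mu+(\mathbf R'\mathbf V\mathbf R)^{-1/2}\mathbf R'S\sim\mathrm N(\mu,\mathbf I_p),$$

and $S-\mathbf Q(X-\mu)$ is independent of $X$. For continuous $T$ it follows that

$$\bar\rho_j(h,\theta^*)=1-a_j+a_j\frac{R_j(\mu,T)}{d_j},\qquad R_j(\mu,T)=\mathbb E_\mu|T(X)-\mu|_j^2.\tag{2}$$

We therefore study the estimation of $\mu$ from $X$. By a *family* we mean any list $\mathbf A_1,\dots,\mathbf A_N$ of positive semidefinite $p\times p$ matrices of norm one.

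### 2.3 Efficiency and Regret

The benchmark for user $j$ is

$$b_j(\mu)=\min_\omega\left\{(1-\omega)^2d_j+\omega^2|\mu|_j^2\right\}=\frac{d_j|\mu|_j^2}{d_j+|\mu|_j^2}.\tag{3}$$

Hansen's local region is $\mathbf H_j(c)=\{h:|\mu|_j^2\le cd_j\}$, on which $b_j/d_j\le c/(1+c)$. By his Theorem 5, no estimator has maximal normalized risk on $\mathbf H_j(c)$ below $1-a_j/(1+c)-o(1)$ as $d_j\to\infty$. By (2), a user whose risk is $b_j+o(d_j)$ therefore attains the bound for every $c$. We call $(R_j-b_j)/d_j$ the *regret* of user $j$.

In the limit experiment Hansen's estimator is $T_j^H(x)=(1-(d_j-2)_+/|x|_j^2)_+\,x$. It satisfies

$$R_j(\mu,T_j^H)\le b_j(\mu)+4.\tag{4}$$

This follows from his Corollary 1 when $d_j>2$, and is trivial otherwise.

The bound (4) says nothing about other users. Let $\mathbf A_1=\mathbf I_p$, let $\mathbf A_2$ be a projection of rank $d$, and take $\mu$ in its range with $|\mu|^2=p$. For large $p$, $T_1^H$ is close to $X/2$. This gives user 2 a risk near $(p+d)/4$, while the MLE has risk $d$.

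## 3 Estimation

We first give an explicit way to pool the users' estimators. Add an independent standard Brownian bridge in $\mathbb R^p$ to the path $s\mapsto sX$. The result $Y(s)$, $0\le s\le1$, is a Brownian motion with drift $\mu$. It plays the role of the first fraction $s$ of the sample, as in the randomization of Nemirovski (2000).

Fix $0<\alpha<1$, and let user $j$ compute a square-integrable pilot estimate $T_j$ from $Y(1-\alpha)$. For $1-\alpha\le s\le1$, form the matrix-weighted average

$$P(s)=\Big(\sum_je^{L_j(s)}\mathbf A_j\Big)^{+}\sum_je^{L_j(s)}\mathbf A_jT_j,\tag{5}$$

where $+$ denotes the Moore–Penrose inverse. The log weights start at zero and follow

$$dL_j=\tfrac12\left(|P|_j^2-|T_j|_j^2\right)ds-(P-T_j)'\mathbf A_j\,dY.\tag{6}$$

A user thus gains weight when the new data favor that user's pilot over the compromise. The pooled estimator is $\overline T=\mathbb E[\alpha^{-1}\int_{1-\alpha}^1P(s)\,ds\mid X]$, where the expectation is over the bridge.

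**Theorem 1** *For any family and any pilots, and for all $j$ and $\mu$,*

$$R_j(\mu,\overline T)\le\mathbb E_\mu|T_j-\mu|_j^2+\frac{2\log N}{\alpha}.\tag{7}$$

*Suppose that $N\ge2$, that all $d_j\ge d$, and that the pilots are $T_j=(1-\alpha)^{-1/2}T_j^H\big((1-\alpha)^{-1/2}Y(1-\alpha)\big)$. Then for a choice of $\alpha$ depending only on $N$ and $d$, every user's regret is at most*

$$\left(\sqrt{1+4/d}+\sqrt{2\log N/d}\right)^2-1.\tag{8}$$

The bound (8) vanishes when $\log N=o(d)$. Since (7) allows any pilots, it also covers users who shrink towards different restrictions. Its weakness is that the pilots ignore a fraction $\alpha$ of the data, and this is the source of the square root.

## 4 Asymptotic Risk

Our main result removes the square root.

**Theorem 2** *There is an absolute constant $C$ with the following property. For any $p$, any family, and any weights $\pi_j>0$ with $\sum_j\pi_j\le1$, there is an estimator $T(X)$ such that*

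$$R_j(\mu,T)\le b_j(\mu)+C\log(e/\pi_j)\qquad\text{for all }j\text{ and all }\mu\in\mathbb R^p.\tag{9}$$

With equal weights, the cost of sharing an estimator is that the constant in (4) becomes $C\log(eN)$. Unequal weights let a principal user keep a bounded remainder however many others are added. The benchmark (3) is a minimum of functions linear in the weight matrix. Hence the same $T$ also serves every nonzero nonnegative combination of the $\mathbf A_j$, with regret no larger than the largest regret in the family.

**Example 1** *Let the coordinates of $\mu$ be the means of $p=2^k$ cells defined by $k\geq1$ binary attributes. Fixing some attributes defines a subgroup, and there are $3^k$ subgroups. One estimator has, on every subgroup, total squared error risk within $O(\log p)$ of the best scalar shrinkage for that subgroup.*

**Example 2** *A linear regression function is to be used in $N$ populations with different covariate distributions. The weight matrices are determined by the second moments of the covariates and generally do not commute. Theorem 2 needs no overlap or bounded density ratio among the populations.*

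We outline the proof. By a minimax argument it suffices to handle a prior on the pair (user, $\mu$). The score of the marginal density of $X$ gives the Bayes rule under all quadratic losses at once. Knowing the user would change this rule, but that knowledge has entropy at most $\log N$. De Bruijn's identity then bounds the change, although only after noise of a typical variance $t$ has been added to $X$.

A user who wants the shrinkage term $-X/v$ is therefore offered roughly $-X/(v+t)$. The difference must be restored by one vector, although $v$ varies across users and cannot in general be identified. Lemma 4 constructs such a vector. Its error is multiplied by $t$, so that a small *constant* $t$ suffices.

The theorem transfers to parametric models, where the matrices $\mathbf A_j$ depend on $\theta_0$ and have to be estimated.

**Corollary 1** *Under Assumption 1 with $\mathbf D_j\ne0$, there is a sequence of estimators $\theta_n^*$, not depending on $\theta_0$ or $h$, such that for all $j$ and $0<c<\infty$,*

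$$\sup_{h\in\mathbf H_j(c)}\bar\rho_j(h,\theta^*)\le1-\frac{a_j}{1+c}+C\,\frac{\log(2N)}{d_j},\tag{10}$$

*where $C$ is an absolute constant.*

The first two terms in (10) are Hansen's efficiency bound.

## 5 Minimax Risk

The remainder cannot be improved, even when every user simply wants a subset of the coefficients under unweighted loss.

**Theorem 3** *There is an absolute constant $c_0>0$ with the following property. For all integers $N,d\ge1$, there is a family of $N$ coordinate projections of rank $d$ on $\mathbb R^{2d}$, not necessarily distinct, such that every estimator satisfies*

$$\max_j\sup_{|\mu|^2\le d}\left\{R_j(\mu,T)-b_j(\mu)\right\}\ge c_0\min\{d,\log(2N)\}.$$

In the normal location model the limit experiment is exact, so this bound holds at every sample size.

Define the worst-case minimax regret

$$\mathfrak R(N,d)=\sup\ \inf_T\ \max_j\ \sup_\mu\frac{R_j(\mu,T)-b_j(\mu)}{d_j},$$

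where the first supremum is over all $p$ and all families of size $N$ with $\min_jd_j\ge d$. Along a sequence of families, we call $T$ *simultaneously efficient* if, for every $c>0$,

$$\limsup\ \max_j\ \sup_{|\mu|_j^2\le cd_j}\frac{R_j(\mu,T)}{d_j}\le\frac c{1+c}.$$

**Corollary 2** *For all integers $N,d\ge1$, and with absolute constants,*

$$c_0\min\Big\{1,\frac{\log(2N)}d\Big\}\le\mathfrak R(N,d)\le C\min\Big\{1,\frac{\log(2N)}d\Big\}.$$

*Let $d\to\infty$ and $N=N(d)$. Every sequence of families of size $N$ with $\min_jd_j\ge d$ admits a simultaneously efficient estimator if and only if $\log N=o(d)$.*

The lower bound uses commuting losses, so noncommutativity does not change the order of the worst case. Particular families can be much larger. For instance, any number of mutually orthogonal projections can be served by shrinking each block separately.

## 6 Dominance

When $d_j>2$, Hansen's estimator dominates the MLE under the loss for which it was built. A common estimator cannot always combine this property with efficiency.

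**Proposition 1** *For each $d\geq1$ there are coordinate projections $\mathbf A_0,\dots,\mathbf A_d$ on $\mathbb R^{2d}$, all of rank at least $d$, with the following property. If $R_j(\mu,T)\le d_j$ for all $\mu$ and all $j\ge1$, then $\sup_{|\mu|_0=0}R_0(\mu,T)\ge d_0$.*

Protecting $d$ users exactly can thus remove the entire guaranteed gain of one more. By Theorem 2, allowing a relative excess risk of order $\log(2d)/d$ restores efficiency for all of them.

## 7 Conclusion

Efficient shrinkage need not be tailored to one parameter of interest or one loss. For a common restriction and a finite list of locally quadratic losses, a single estimator has regret at most of order $\log(2N)/d$, and this order is sharp until it reaches one. We have not found a computable estimator of optimal order. We also do not know whether that order persists when the users shrink towards different restrictions, where we have only Theorem 1.

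## 8 Appendix

Throughout, $C$ is an absolute constant that may change between lines.

**Proof of Theorem 1:** On the range of $\sum_j\mathbf A_j$, (5) is a weighted least squares solution with a design of full column rank. By the Cauchy–Binet formula, it is a convex combination of the solutions of the nonsingular square subsystems (Ben-Tal and Teboulle, 1990). Hence $P$ is smooth in $(L_j)$, and $|P|$ is bounded by a multiple of $\max_j|T_j|$ that does not depend on the weights. So (6) has a unique strong solution, and its integrands are square-integrable.

Put $w_j=e^{L_j}$. By (5), $\sum_jw_j\mathbf A_j(P-T_j)=0$. This removes the $dY$ term from $d\sum_jw_j$. It also gives $\sum_jw_j(|P|_j^2-|T_j|_j^2)=-\sum_jw_j|P-T_j|_j^2$. By Itô's formula and $\mathbf A_j^2\le\mathbf A_j$,

$$d\sum_jw_j=\frac12\sum_jw_j\left(|\mathbf A_j(P-T_j)|^2-|P-T_j|_j^2\right)ds\le0.$$

Thus $L_j(1)\le\log N$. Since $Y$ has drift $\mu$,

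$$2\,\mathbb EL_j(1)=\mathbb E\int_{1-\alpha}^1\left(|P-\mu|_j^2-|T_j-\mu|_j^2\right)ds,$$

and (7) follows from Jensen's inequality.

By (4), the stated pilots have risk at most $(b_j+4)/(1-\alpha)$. Since $b_j\le d_j$, the regret is at most $(1+4/d)/(1-\alpha)+2\log N/(\alpha d)-1$. Minimizing over $\alpha$ gives (8). ■

The proof of Theorem 2 uses four lemmas. The first is a standard minimax argument.

**Lemma 1** *Let $\Gamma_1,\dots,\Gamma_N$ be continuous real functions on $\mathbb R^p$. Suppose that for every finitely supported distribution of $(J,\mu)$, some estimator satisfies $\mathbb ER_J(\mu,T)\le\mathbb E\Gamma_J(\mu)$. Then some estimator satisfies $R_j(\mu,T)\le\Gamma_j(\mu)$ for all $j$ and $\mu$.*

**Proof:** Fix a finite set of pairs $(j,\mu)$ and $\varepsilon>0$. The real vectors that lie above the risk vector of some estimator form a nonempty convex set. If $\Gamma+\varepsilon$ is not in this set, separation gives a distribution on the pairs under which every finite risk vector averages at least $\mathbb E\Gamma+\varepsilon$. This contradicts the hypothesis applied to a nearby distribution with full support.

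Take a dense sequence $\mu_1=0,\mu_2,\dots$. We obtain $T_k$ with $R_j(\mu_i,T_k)\le\Gamma_j(\mu_i)+1/k$ for all $j$ and $i\le k$. Project $T_k$ onto the range of $\sum_j\mathbf A_j$, which changes no risk. The sequence is then bounded in $L^2(\mathrm N(0,\mathbf I_p))$. By Mazur's lemma, some convex combinations of its tails converge almost everywhere to a function $T$. Convexity and Fatou's lemma give the bound at each $\mu_i$. Fatou's lemma also shows that $R_j(\cdot,T)$ is lower semicontinuous, so the bound holds everywhere. ■

For the next lemmas, fix a finitely supported distribution of $(J,\mu)$, and let $X\sim\mathrm N(\mu,\mathbf I_p)$ given $(J,\mu)$. Define

$$\lambda=(d_J+|\mu|_J^2)^{1/2},\qquad K=\lceil\lambda\rceil,\qquad M=(J,K),\qquad v=K^2/d_J\ge1.$$

For a random vector or matrix $\Xi$, put $\|\Xi\|_*^2=\mathbb E\operatorname{tr}(\Xi'\mathbf A_J\Xi)$, with inner product $\langle\cdot,\cdot\rangle_*$. For vectors, $\|\Xi\|_*^2\le\mathbb E|\Xi|^2$. A conditional expectation contracts this seminorm whenever $J$ is among the conditioning variables. We write $\mathsf H$ for Shannon entropy.

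For a square-integrable random vector $U$, which we call the signal, let $U_u=U+\sqrt uZ$. Each signal receives its own independent $Z\sim\mathrm N(0,\mathbf I_p)$. Let $s_u$, $s_u^J$ and $s_u^M$ be the gradients of the log density of $U_u$, respectively unconditional, given $J$ and given $M$. They are evaluated at $U_u$ unless an argument is shown.

We use three classical facts (Stam, 1959; Brown, 1971). The first is

$$s_u^M=-u^{-1/2}\,\mathbb E[Z\mid U_u,M],\qquad\text{equivalently}\qquad\mathbb E[U\mid U_u,M]=U_u+us_u^M,\tag{11}$$

and likewise for the other two scores. In particular $s_u^J=\mathbb E[s_u^M\mid U_u,J]$ and $s_u=\mathbb E[s_u^M\mid U_u]$.

Second, if $U$ is itself a Gaussian mixture with conditional score $s^M$, then $s_u^M=\mathbb E[s^M\mid U_u,M]$. With (11), this gives for any positive function $z$ of $M$

$$\mathbb E\Big[s^M+\frac Uz\ \Big|\ U_u,M\Big]=\frac{z+u}z\Big(s_u^M+\frac{U_u}{z+u}\Big).\tag{12}$$

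Third, by de Bruijn's identity, the mutual information between $M$ and $U_u$ has derivative $\frac12\mathbb E|s_u|^2-\frac12\mathbb E|s_u^M|^2=-\frac12\mathbb E|s_u^M-s_u|^2$ in $u$. Hence

$$\int_0^b\mathbb E|s_u^M-s_u|^2\,du\le2\,\mathsf H(M\mid U_b),\tag{13}$$

and the same holds with $J$ in place of $M$.

The next lemma says that if the conditional score is nearly linear in each user's seminorm, then so is the unconditional score.

**Lemma 2** *Let $U$ be any signal, let $z\ge z_0>0$ be a function of $M$, and put*

$$\sigma_u=s_u^M+\frac{U_u}{z+u},\qquad e_u=s_u+\frac{U_u}{z+u}.$$

*Then $\|e_u\|_*\le\Delta_u+2\|\sigma_u\|_*+2z_0^{-1/2}$, where $\int_0^\infty\Delta_u^2\,du\le2\,\mathsf H(J)$.*

**Proof:** Take $\Delta_u=\|s_u-s_u^J\|_*$, whose square integrates as claimed by (13). By the triangle inequality it suffices to show that $\|s_u^J-s_u^M\|_*^2\le\|\sigma_u\|_*^2+4/z_0$.

Condition on $M$, with $J=j$, and put $\omega=1/(z+u)$ and $\tau=(d_j-2)_+$. Consider the fields $\varphi_0(x)=-\omega x$ and $\varphi_1(x)=-\tau x/|x|_j^2$. For either field, (11) and Stein's (1981) lemma give

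$$\mathbb E|\varphi(U_u)-s_u^M|_j^2=\mathbb E|s_u^M|_j^2+\mathbb E\,\mathcal S\varphi(U_u),\qquad\mathcal S\varphi=|\varphi|_j^2+2\operatorname{div}(\mathbf A_j\varphi).$$

The lemma applies to $\mathbf A_j\varphi_1$ because $\tau>0$ implies $\operatorname{rank}\mathbf A_j\ge3$. Since $\mathbf A_j^2\le\mathbf A_j$,

$$\mathcal S\varphi_1\le-\frac{\tau^2}{|x|_j^2}\le\omega^2|x|_j^2-2\omega\tau\le\mathcal S\varphi_0+4\omega.$$

Averaging over $M$ yields $\|\varphi_1(U_u)-s_u^M\|_*^2\le\|\sigma_u\|_*^2+4/z_0$. Now $\varphi_1(U_u)$ is a function of $(U_u,J)$, and $s_u^J$ is the best approximation to $s_u^M$ among such functions. ■

**Lemma 3** *For $\nu\ge1$, let $y\in(0,1)$ solve $\nu=(1-y)^2/y$, and put $\gamma=1/2-y$ and $z=\gamma^2\nu$. Then $\gamma\ge1/10$ and*

$$y=\int_0^4\frac{\chi(u)}{\nu+u}\,du,\qquad\chi(u)=\frac{\sqrt{u(4-u)}}{2\pi}.\tag{14}$$

*For each $t\in[0,1/4]$ there are a real number $\kappa_t$ and a real function $k_t$, both bounded by an absolute constant, such that for all $\nu\ge1$*

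$$\frac1{\nu(\nu-t)}=\kappa_ty+\gamma\int_0^4\frac{k_t(u)}{z+u}\,du.\tag{15}$$

**Proof:** We have $y\le(3-\sqrt5)/2<2/5$. Equation (14) is the Stieltjes transform of the semicircle law, evaluated at $\nu+2=y+1/y$.

Regard $z(y)=(1/2-y)^2(1-y)^2/y$ as a rational function of a complex variable. Its finite critical points are $1/2$, $1$ and $y_\pm=(3\pm\sqrt{33})/12$. All its finite critical values are therefore real. Put $u_*=-z(y_-)$, so that $0<u_*\le-z(-1/4)<4$.

The function $z$ maps $(y_-,1/2)$ bijectively and without critical points onto the arc $(\mathbb R\cup\{\infty\})\setminus[-u_*,0]$, with $0\mapsto\infty$. Its inverse is analytic near this arc. It continues to each open half-plane, since these are simply connected and contain no critical value. We obtain an analytic inverse $y(z)$ on $\Omega=(\mathbb C\cup\{\infty\})\setminus[-u_*,0]$.

Let $\mathcal K$ be the closure of $y(\Omega)$. It is bounded, because $z(y)\to\infty$ as $y\to\infty$, whereas $y(\infty)=0$. It is also disjoint from $[3/5,5/3]$. To see this, suppose that $y(z_i)\to y_0$ in that interval, so that $z_i\to z(y_0)\ge0$.

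- If $z(y_0)>0$, continuity gives $y_0\in(0,1/2)$, a contradiction.
- If $z(y_0)=0$, note that for small $|z|$ all preimages are near $1/2$ or near $1$. A small slit disc is connected, and our branch is near $1/2$ on its positive axis. Hence $y_0=1/2$, again a contradiction.

The left side of (15) equals

$$F_t(y)=\frac{y^2}{(1-y)^2\left((1-y)^2-ty\right)},$$

whose poles lie in $[3/5,5/3]$. Put $\kappa_t=2F_t(1/2)$ and $G_t(y)=(F_t(y)-\kappa_ty)/(1/2-y)$. The singularity at $1/2$ is removable, so $G_t(y)$ is continuous and bounded on $[0,1/4]\times\mathcal K$.

Thus $\Phi_t(z)=G_t(y(z))$ is analytic on $\Omega$, bounded by an absolute constant, real on the arc and zero at infinity. Being algebraic, it has boundary values on the slit. Shrinking the contour in Cauchy's formula onto the slit gives

$$\Phi_t(z)=\int_0^{u_*}\frac{k_t(u)}{z+u}\,du,\qquad k_t(u)=-\pi^{-1}\operatorname{Im}\Phi_t(-u+i0).$$

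Set $k_t=0$ on $(u_*,4]$. For $y\in(0,1/2)$ we have $F_t(y)=\kappa_ty+\gamma\,\Phi_t(z(y))$, which is (15). ■

**Lemma 4** *Let $0<t\le1/4$, let $Y=X_t$ have conditional score $s^M$, and put*

$$\nu=v+t,\qquad\sigma=s^M+Y/\nu,\qquad\Lambda^2=1+\mathsf H(J)+\|\sigma\|_*^2.$$

*There is a square-integrable function $\xi(Y)$ of $Y$ alone such that $\|\xi(Y)-Y/(\nu v)\|_*\le C_1\Lambda$, where $C_1$ is an absolute constant.*

**Proof:** Define $y$, $\gamma$ and $z$ from $\nu$ as in Lemma 3. They are functions of $M$.

*First channel.* Take the signal $Y$, and apply Lemma 2 with $\nu$ in the role of $z$. By (12), $\|\sigma_u\|_*\le\|\sigma\|_*$. Hence $e_u=s_u+Y_u/(\nu+u)$ satisfies $\int_0^4\|e_u\|_*^2\,du\le C\Lambda^2$. Define

$$\eta(x)=\frac x2+\int_0^4\chi(u)\,\mathbb E\,s_u(x+\sqrt uZ)\,du.$$

Each $Y_u$ is a finite Gaussian mixture with component variance $1+t+u$. So $\eta$ is smooth and has a bounded Jacobian. It is a gradient, so the Jacobian is symmetric. By (14) and Gaussian integration by parts,

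$$\eta(Y)=\gamma Y+\epsilon,\qquad\nabla\eta(Y)=\gamma\mathbf I_p+\mathbf E,$$

where

$$\epsilon=\int_0^4\chi(u)\,\mathbb E[e_u\mid Y,M]\,du,\qquad\mathbf E=\int_0^4\frac{\chi(u)}{\sqrt u}\,\mathbb E[e_uZ'\mid Y,M]\,du.$$

Bessel's inequality, applied to each coordinate of $\mathbf A_J^{1/2}e_u$, gives $\|\mathbb E[e_uZ'\mid Y,M]\|_*\le\|e_u\|_*$. Since $\chi(u)/\sqrt u$ is bounded,

$$\|\epsilon\|_*+\|\mathbf E\|_*\le C\Lambda,\qquad\mathbf E'=\mathbf E.\tag{16}$$

*Second channel.* Take the signal $U=\eta(Y)$, with new noise $Z$, and mark its scores with a tilde. Let $\psi$ be a smooth scalar function with compact support. Given $M$, integrate by parts in $Y$ and use the symmetry in (16). Then integrate by parts in $Z$ and use (11). This gives

$$\mathbb E[s^M\psi(U_u)\mid M]=-\mathbb E[(\gamma\mathbf I_p+\mathbf E)\nabla\psi(U_u)\mid M]=\mathbb E[(\gamma\tilde s_u^M-u^{-1/2}\mathbf EZ)\psi(U_u)\mid M].$$

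Therefore $\gamma\tilde s_u^M=\mathbb E[s^M+u^{-1/2}\mathbf EZ\mid U_u,M]$. Substitute $s^M=\sigma-(U-\epsilon)/(\gamma\nu)$, and evaluate $\mathbb E[U\mid U_u,M]$ by (11). Since $z=\gamma^2\nu$, rearranging yields

$$\tilde s_u^M+\frac{U_u}{z+u}=\frac{\gamma\nu}{z+u}\,\mathbb E\Big[\sigma+\frac\epsilon{\gamma\nu}+\frac{\mathbf EZ}{\sqrt u}\ \Big|\ U_u,M\Big].\tag{17}$$

Both $\gamma\nu/(z+u)$ and $1/(\gamma\nu)$ are at most $10$, and $\|\mathbf EZ\|_*=\|\mathbf E\|_*$. By (16), the seminorm of (17) is at most $C\Lambda(1+u^{-1/2})$. Apply Lemma 2 with $z_0=1/100$. It shows that $\tilde e_u=\tilde s_u+U_u/(z+u)$ satisfies

$$\int_0^4\|\tilde e_u\|_*\,du\le C\Lambda.\tag{18}$$

*Combination.* Define

$$\xi(x)=\kappa_t\Big(\frac x2-\eta(x)\Big)-\int_0^4k_t(u)\,\mathbb E\,\tilde s_u(\eta(x)+\sqrt uZ)\,du.$$

By (11), $\mathbb E|\tilde s_u|^2\le p/u$, so $\xi(Y)$ is well defined and square-integrable. With $\Phi_t(z)$ the integral in (15),

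$$\xi(Y)=\kappa_t(yY-\epsilon)+\Phi_t(z)(\gamma Y+\epsilon)-\int_0^4k_t(u)\,\mathbb E[\tilde e_u\mid Y,M]\,du.$$

By (15), the coefficient of $Y$ is $1/(\nu v)$. By (16) and (18), the other terms have seminorm at most $C\Lambda$. ■

**Proof of Theorem 2:** We have $\mathsf H(J)\le\mathbb E\log(1/\pi_J)$. By Lemma 1, it therefore suffices to find, for the fixed distribution of $(J,\mu)$, an estimator with

$$\|T-\mu\|_*^2\le\mathbb Eb_J(\mu)+C(1+\mathsf H(J)).\tag{19}$$

We compare with the infeasible rule $T^0=(1-1/v)X$. Given $(J,\mu)$, its risk exceeds $b_J(\mu)$ by

$$\lambda^2d_J^2(\lambda^{-2}-K^{-2})^2\le4d_J^2/\lambda^4\le4.\tag{20}$$

We first choose the noise level. From now on the scores refer to the signal $X$. Given $(J,\mu)$, we have $X_1\sim\mathrm N(\mu,2\mathbf I_p)$. So $|X_1|_J^2-d_J$ has mean $\lambda^2$ and variance at most $8\lambda^2$.

Put $\widehat\lambda=(|X_1|_J^2-d_J)_+^{1/2}$. Since $|\widehat\lambda-\lambda|\le|\widehat\lambda^2-\lambda^2|/\lambda$, we have $\mathbb E(\widehat\lambda-\lambda)^2\le8$. The integer $K-\lceil\widehat\lambda\rceil$ thus has mean absolute value below $4$. Comparing its law with the law proportional to $e^{-|k|}$ shows that its entropy is below $5$. Hence $\mathsf H(M\mid X_1)\le\mathsf H(J)+5$.

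Let $t_0=\min\{1/4,1/(2C_1)\}$. By (13), some $t\in(0,t_0]$ satisfies

$$\|s_t-s_t^M\|_*^2\le2(\mathsf H(J)+5)/t_0.\tag{21}$$

For this $t$, take $Y=X_t$, $\nu$, $\sigma=s_t^M+Y/\nu$ and $\xi$ from Lemma 4. Define the estimator

$$T(X)=X+\mathbb E[s_t(Y)-t\xi(Y)\mid X].$$

Let $D=s_t(Y)-t\xi(Y)+Y/v$. Then $T-T^0=\mathbb E[D\mid X,M]$. Since $1/v-1/\nu=t/(\nu v)$,

$$D-\sigma=(s_t-s_t^M)-t\Big(\xi(Y)-\frac Y{\nu v}\Big).\tag{22}$$

Let $\sigma^0$ be the score of $X$ given $M$, plus $X/v$. Applying (11) to the signal $\mu$ gives $\mathbb E[T^0-\mu\mid X,M]=-\sigma^0$. By (12), $\mathbb E[\sigma^0\mid Y,M]=(\nu/v)\sigma$. Since $D$ is a function of $(Y,M)$, Jensen's inequality gives

$$\|T-\mu\|_*^2-\|T^0-\mu\|_*^2\le\|D\|_*^2-2\langle D,\sigma^0\rangle_*=\|D\|_*^2-2\Big\langle D,\frac\nu v\sigma\Big\rangle_*.$$

Because $1\le\nu/v\le2$, we have pointwise

$$|D|_J^2-2\frac\nu vD'\mathbf A_J\sigma\le\frac\nu v\left(|D-\sigma|_J^2-|\sigma|_J^2\right)\le2|D-\sigma|_J^2-|\sigma|_J^2.$$

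Combining this with (21), (22) and Lemma 4,

$$\|T-\mu\|_*^2-\|T^0-\mu\|_*^2\le\frac{8(\mathsf H(J)+5)}{t_0}+4t^2C_1^2\left(1+\mathsf H(J)+\|\sigma\|_*^2\right)-\|\sigma\|_*^2.$$

Since $4t^2C_1^2\le1$, the coefficient of $\|\sigma\|_*^2$ is nonpositive. Together with (20), this proves (19). ■

**Proof of Corollary 1:** Fix a countable dense set of families $\mathcal A$ of size $N$. For each, add the loss $\mathbf I_p$ and let $T_{\mathcal A}$ be the estimator of Theorem 2 with equal weights. With $\varepsilon=1/p$, smooth it to

$$\widetilde T_{\mathcal A}(x)=\sqrt{1+\varepsilon}\ \mathbb E\,T_{\mathcal A}\Big(\frac{x+\sqrt\varepsilon Z}{\sqrt{1+\varepsilon}}\Big).$$

By Jensen's inequality, this multiplies the bound (9) by at most $1+\varepsilon$. Since $b_j\le p$, the risks of $\widetilde T_{\mathcal A}$ for the family $\mathcal A$ are at most $b_j+C\log(2N)$.

Because of the added loss, $\mathbb E_\mu|T_{\mathcal A}-\mu|^2$ is bounded uniformly in $\mu$ and $\mathcal A$. The density of $\mathrm N(\mu,\frac\varepsilon{1+\varepsilon}\mathbf I_p)$ is at most $(1+p)^{p/2}$ times that of $\mathrm N(\mu,\mathbf I_p)$. By the Cauchy–Schwarz inequality and Gaussian integration by parts, $\widetilde T_{\mathcal A}(x)-x$ and its Jacobian are therefore bounded uniformly in $x$ and $\mathcal A$.

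Use the first $\lfloor\sqrt n\rfloor$ observations to form a consistent plug-in estimate $\widehat{\mathcal A}$ of the true family, rounded into the countable set. Apply (1) with $T=\widetilde T_{\widehat{\mathcal A}}$, computing all other estimates from the remaining observations. Then $S_n=\sqrt n(\widehat\theta-\theta_n)$ is independent of $\widehat{\mathcal A}$.

By the uniform Lipschitz bound and Taylor's theorem, the scaled loss of user $j$ is $q_j(S_n,\widehat{\mathcal A})+o_p(1)$. Here $q_j(S,\mathcal A)$ is the $\mathbf G_j\mathbf W_j\mathbf G_j'$ quadratic form of $S+\mathbf Q(\widetilde T_{\mathcal A}(X)-X)$. The functions $\min[q_j(\cdot,\mathcal A),\zeta]$ are uniformly bounded and equicontinuous. So their expectations at $S_n$ converge to those at $S$ uniformly in $\mathcal A$.

The normalized mean of $q_j(S,\mathcal A)$ is given by (2), with the true $\mathbf A_j$ and $T=\widetilde T_{\mathcal A}$. It is bounded in $\mathcal A$. Since the Euclidean risk is uniformly bounded, replacing the true matrix by its counterpart in $\mathcal A$ changes $R_j$ by $o(1)$ as $\mathcal A$ tends to the true family. The benchmark is also continuous in the matrix. Hence

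$$\bar\rho_j(h,\theta^*)\le1-a_j+a_j\frac{b_j(\mu)+C\log(2N)}{d_j},$$

which implies (10). ■

**Proof of Theorem 3:** Suppose first that $N\ge4$, and put $k=\min\{\lfloor N/2\rfloor,\lceil e^{d/8}\rceil\}\ge2$. By the Varshamov–Gilbert bound there are $k$ binary words of length $d$ at mutual distance at least $d/4$. Arrange the coordinates in $d$ pairs, and let $\mathbf P_i$ select one coordinate from each pair according to word $i$. The family consists of the $\mathbf P_i$ and the $\mathbf I-\mathbf P_i$, with repetitions if needed.

If $N\le3$, let every user have the same coordinate projection $\mathbf P_1$ of rank $d$. Put $k=2$ and $\mathbf P_2=0$, and replace $T$ by $\mathbf P_1T$.

In both cases distinct $\mathbf P_i$ differ in at least $d/2$ diagonal entries. Also $\log k\le d$, and $\log k$ is at least an absolute multiple of $\min\{d,\log(2N)\}$. Let $\varepsilon\ge0$ be the left side of the inequality to be proved. For $\mu$ in the range of $\mathbf P_i$ with $|\mu|^2\le d$,

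$$\mathbb E_\mu|T-\mu|^2\le\frac{d|\mu|^2}{d+|\mu|^2}+2\varepsilon.\tag{23}$$

Projecting $T$ onto the ball of radius $\sqrt d$ preserves (23). For $\mu$ outside the ball it ensures $|T-\mu|^2\le4|\mu|^6/d^2$.

Let $c=\delta\sqrt{\log k/d}\le\delta$, where $\delta\le1$ is an absolute constant chosen below, and put $\bar c=c/(1+c)$. Let $\mathbb E_i$ refer to the prior $\mu\sim\mathrm N(0,c\mathbf P_i)$. The Bayes rule is $\bar c\,\mathbf P_iX$, with Bayes risk $\bar c\operatorname{rank}\mathbf P_i$. By concavity, the first term on the right of (23) has prior mean no larger than this. Since $\mathbb E_i|\mu|^6\le15c^3d^3$,

$$\mathbb E_i|T-\bar c\,\mathbf P_iX|^2\le2\varepsilon+60c^3d.\tag{24}$$

Let $\widehat\imath$ minimize $|T-\bar c\,\mathbf P_iX|$ over $i$. The marginal laws $\mathrm N(0,\mathbf I+c\mathbf P_i)$ have mutual Kullback–Leibler divergences at most $c^2d/2\le\frac12\log k$. Birgé's lemma (Massart, 2007, Corollary 2.18) states that, among $k\ge2$ laws with divergences at most $\mathsf D$, the smallest probability of correct identification is at most $\max\{2e/(2e+1),\mathsf D/\log k\}$. So for some $i$, the event $\widehat\imath\ne i$ has probability at least $0.15$ under law $i$.

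Each coordinate of $X$ lies in $[-1/160,1/160]$ with probability at most $1/160$. By Markov's inequality, more than $d/4$ coordinates do so with probability at most $0.05$. Thus, with probability at least $0.1$,

$$2|T-\bar c\,\mathbf P_iX|\ge\bar c\,|(\mathbf P_i-\mathbf P_{\widehat\imath})X|\ge\bar c\,\sqrt d/320.$$

The left side of (24) is therefore at least $c_1c^2d$ for an absolute $c_1>0$. Taking $\delta\le c_1/120$ gives $\varepsilon\ge c_1\delta^2(\log k)/4$. ■

**Proof of Corollary 2:** The lower bound is Theorem 3. The upper bound follows from Theorem 2 with equal weights, together with the fact that $T=X$ has regret at most one. This also proves that $\log N=o(d)$ is sufficient.

Conversely, apply simultaneous efficiency at the points of a fine finite grid of $c\in(0,1]$. It follows that the maximal regret over $j$ and $|\mu|_j^2\le d_j$ tends to zero. For the families of Theorem 3, this forces $\log(2N)/d\to0$. ■

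**Proof of Proposition 1:** Split $\mathbb R^{2d}$ into two blocks of size $d$. Let $\mathbf A_0$ select the first block. For $j\ge1$, let $\mathbf A_j$ select coordinate $j$ of the first block and all of the second.

Give the second block of $\mu$ the prior $\mathrm N(0,k\mathbf I_d)$, and set the first block equal to $\vartheta$ times the $j$th unit vector. The average risk on the second block is at least $dk/(1+k)$. Since $R_j\le d+1$, the average risk $\varrho_{jk}(\vartheta)$ on coordinate $j$ is at most $1+d/(1+k)$ for every $\vartheta$. Averaging over the other coordinates of $X$ gives an estimator of a scalar normal mean with risk at most $\varrho_{jk}$.

Suppose that $\liminf_k\varrho_{jk}(0)<1$. The compactness argument of Lemma 1 then gives a scalar estimator with risk at most one everywhere and less than one at zero. This contradicts the admissibility of the MLE in one dimension (Blyth, 1951). Hence $\liminf_k\sum_j\varrho_{jk}(0)\ge d$. This sum is an average of $R_0(\mu,T)$ over $\{|\mu|_0=0\}$, which proves the claim. ■
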